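\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\snr}{\mathsf{snr}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf How Many Mismatches Can a Linked File Hide?\\
Chains of Mismatches and the Limits of the Pseudo-Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood for regression with partially shuffled data treats mismatches as independent contamination. A permutation, however, ties them together: the response that is wrong in one record belongs to the predictor of another, whose response is wrong in turn. We ask whether such chains make shuffling easier to detect. For Gaussian linear regression with any number of responses, we determine the smallest detectable number of mismatches among $n$ records, up to a factor $n^{o(1)}$, as a minimum over chain lengths. A test with quadratic running time attains it. For a fixed model with one response and multiple correlation $R$, the threshold is $n^{\min(1-R,1/2)}$ and the pseudo-likelihood ratio test is optimal. For many weak responses, the detection boundary consists of infinitely many arcs, one for each chain length, and the pseudo-likelihood is optimal only up to the end of the first. For one response with Student errors, the threshold drops discontinuously from a power of $n$ to a single swap as the noise decreases. The lower bounds come from one inequality that requires no parametric model.
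\end{abstract}

\section{Introduction}
When predictors and responses come from two files that were merged without unique identifiers, some responses may be attached to the wrong predictors. A standard model is
\begin{equation}\label{eq:model}
y_i=\x_{\pi^*(i)}^{\top}\beta^*+\sigma_*\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the unknown permutation $\pi^*$ moves $k$ indices. Slawski, Diao and Ben-David \cite{SDB} observe that each record $(\x_i,y_i)$ then follows a two-component mixture, and they multiply the mixture densities to form a pseudo-likelihood. They also propose to test first whether there are any mismatches at all.

The pseudo-likelihood omits the feature that separates mismatches from outliers. If record $i$ is mismatched, its response fits the predictor of record $\pi^*(i)$. That record is mismatched too, its response fits a third predictor, and so on. Does this \emph{chain} structure help to detect shuffling? Each further link adds evidence, but it also multiplies the number of candidate chains by $n$. We resolve this trade-off for model \eqref{eq:model} and its multivariate version \cite{SBL}.

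\medskip\noindent\emph{Related Work.} The test in \cite{SDB} applies a goodness-of-fit statistic to least squares residuals. The condition given there for its consistency requires a signal-to-noise ratio of order at least $\log n$. Ota and Imaizumi \cite{OI} construct a test of the same hypothesis with finite-sample control of the level, and recover $\pi^*$ by penalized linear assignment under a separation condition. To our knowledge, the number of mismatches that is necessary and sufficient for detection has not been determined, even for one response. Sharp thresholds are known for other tasks: recovering the permutation \cite{DCK,LWX}, and telling a completely shuffled sample from two independent ones \cite{BH,JWX,GWX}.

For independent contamination, which also underlies the general pseudo-likelihood framework of \cite{SW}, the problem is one of detecting a sparse mixture. This theory goes back to Ingster \cite{Ing} and Donoho and Jin \cite{DJ}; see \cite{CW} for general distributions and \cite{BMX} for the likelihood ratio statistic at the boundary. Our results for chains of length one are of this known type. The closest precedent for longer chains is the detection of planted paths \cite{ACHZ,MST}. In particular, Massouli\'e, Stephan and Towsley \cite{MST} show that the detectable length of a path planted in a sparse random graph drops from $\sqrt n$ to order $\log n$ when the mean degree falls below one. Those models have independent node or edge variables, whereas here all $n^2$ comparisons of a predictor with a response are functions of the same $n$ records.

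\medskip\noindent\emph{Contributions.} We attach a number $k_\ell$ to each chain length $\ell$. Theorem~\ref{th:lower} shows, for general distributions, that far fewer than $\inf_\ell k_\ell$ mismatches cannot be detected, provided a symmetrized R\'enyi divergence stays below $\log n$. Theorem~\ref{th:gauss} shows that $\inf_\ell k_\ell$ is the detection threshold in every Gaussian linear model with non-vanishing signal. The pseudo-likelihood ratio has threshold $k_1$ (\S\ref{sec:pl}). The optimal test is computed by dynamic programming and can be run with estimated parameters (\S\ref{sec:tests}). In \S\ref{sec:examples} we evaluate the threshold in three settings. Chains bring no gain in the exponent in the first, every chain length is the best one for some signal strength in the second, and a single swap can be detected among polynomially many outliers in the third. All proofs are in the appendix.

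\section{Approach}
Let $P$ be the law of a correctly matched record $z=(\x,y)$, with density $f_{\x}(\x)f(y|\x)$, where $f(y|\x)>0$, and let $f_y$ be the marginal density of $y$. The law $P$ may depend on $n$. As in \cite{SDB}, we assume the following.
\begin{itemize}
\item[(A1)] $\pi^*$ is uniform among the permutations that move exactly $k$ indices.
\item[(A2)] Given $\pi^*$, the pairs $(\x_{\pi^*(i)},y_i)$ are independent with law $P$.
\end{itemize}
Let $\p_k$ be the law of the observed records $z_i=(\x_i,y_i)$, $1\le i\le n$. We test $\p_0=P^n$ against $\p_k$, $k\ge2$. A test is \emph{consistent} if both error probabilities tend to zero. If the total variation distance $\TV(\p_k,\p_0)$ tends to zero, no test is asymptotically better than guessing.

A \emph{chain} of length $\ell$ consists of $\ell$ consecutive records on a longer cycle of $\pi^*$. Its law $Q_\ell$ has density
\begin{equation}\label{eq:chain}
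\Lambda_\ell(z_1,\ldots,z_\ell)=\frac{f(y_1|\x_2)\cdots f(y_{\ell-1}|\x_\ell)\,f_y(y_\ell)}{f(y_1|\x_1)\cdots f(y_\ell|\x_\ell)}
\end{equation}
with respect to $P^\ell$. In particular, $Q_1$ is the product of the marginals of $P$. With $\|\cdot\|_p$ denoting the norm of $L^p(P^\ell)$, define
\begin{equation}\label{eq:k}
k_\ell=\sup_{1\le p\le2}\frac{n^{\ell(1-1/p)}}{\|\Lambda_\ell\|_p},\qquad k_*=\inf_{\ell\ge1}k_\ell .
\end{equation}
Note that $1\le k_*\le k_1\le\sqrt n$.

\medskip\noindent\emph{Remark.} The file contains about $n^\ell$ ordered $\ell$-tuples, of which about $k$ are chains. By H\"older's inequality, an event of $P^\ell$-probability $n^{-\ell}$ has $Q_\ell$-probability at most $1/k_\ell$. So at least $k_\ell$ chains are needed before one of them stands out from all other tuples. Without the constraint $p\le2$, $\log k_\ell$ would be the strong converse exponent of binary testing \cite{HK,Csi}. The constraint allows for tests that add up weak evidence from many tuples.

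\medskip
Let $D_q(P\|Q)=(q-1)^{-1}\log\E_P[(dP/dQ)^{q-1}]$ be the R\'enyi divergence, and put $J_q=D_q(P\|Q_1)+D_q(Q_1\|P)$.

\begin{theorem}\label{th:lower}
\emph{(a)} Assume (A1), (A2), and that for some $q>1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:J}
J_q\le(1-\delta)\log n .
\end{equation}
Then, with a constant $C$ depending only on $q$ and $\delta$,
\[
\TV(\p_k,\p_0)\le C\Big(\frac{k}{\min_{\ell\le C}k_\ell}+n^{-1/C}\Big).
\]
\emph{(b)} Suppose instead that $k$ records at uniformly random positions form independent chains of lengths at most $L$, and that the other records are independent with law $P$. Then the distance to $\p_0$ is at most $C_Lk/\min_{\ell\le L}k_\ell$, where $C_L$ depends only on $L$. Condition \eqref{eq:J} is not needed.
\end{theorem}

The proof repairs the mismatches one at a time and bounds the effect of each repair in $L^1$. This avoids the second moment of the likelihood ratio, which can be infinite already for one Gaussian response. For Gaussian data the bound is tight, and \eqref{eq:J} holds whenever it is needed.
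\begin{itemize}
\item[(A3)] Under $P$, $y=B^\top\x+\epsilon\in\R^m$, where $\x\in\R^d$ and $\epsilon$ are independent centered Gaussian vectors with nonsingular covariances $\Sigma_{\x}$ and $\Sigma_\epsilon$. The total signal-to-noise ratio $\snr=\mathrm{tr}(\Sigma_\epsilon^{-1}B^\top\Sigma_{\x}B)$ is bounded away from zero.
\end{itemize}
Otherwise $d$, $m$ and all parameters may vary arbitrarily with $n$.

\begin{theorem}\label{th:gauss}
Assume (A1)--(A3) and fix $\eta\in(0,1/2)$.
\begin{itemize}
\item[\emph{(a)}] If $k\le n^{-\eta}k_*$, then $\TV(\p_k,\p_0)\to0$.
\item[\emph{(b)}] If $k\ge n^{\eta}k_*$, then the test \eqref{eq:test} below is consistent, for an $L$ depending only on $\eta$.
\end{itemize}
\end{theorem}

The threshold is explicit. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations of $\x$ and $y$, and let $s_j=\rho_j^2/(1-\rho_j^2)$, so that $\snr=\sum_js_j$. Let $\Delta_\ell$ be the matrix of the quadratic form $\sum_{i<\ell}(x_i-x_{i+1})^2$ on $\R^\ell$, and put $\psi_\ell(p)=\log\E_{P^\ell}[\Lambda_\ell^p]$.

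\begin{prop}\label{pr:formula}
Under (A3), for $|p|\rho_1<1$,
\begin{equation}\label{eq:psi1}
\psi_1(p)=\frac12\sum_j\big\{p\log(1-\rho_j^2)-\log(1-p^2\rho_j^2)\big\}.
\end{equation}
For $p\ge1$, with $A_j=\mathrm{diag}\big(1,\ldots,1,\,1+\frac{p(p-1)s_j}{1-(p^2-1)s_j}\big)$,
\begin{equation}\label{eq:psil}
\psi_\ell(p)=\psi_1(p)-\frac12\sum_j\log\det\big(I_\ell-p(p-1)s_jA_j^{1/2}\Delta_\ell A_j^{1/2}\big).
\end{equation}
The value is $+\infty$ if $p\rho_1\ge1$ or if one of these matrices is not positive definite. Moreover, $a_\ell(p)=\psi_\ell(p)/\{p(p-1)\}$ is nondecreasing in $p>1$, and $a_\ell(p)\ge(\ell-1)\snr$.
\end{prop}

\subsection{Connection to the pseudo-likelihood}\label{sec:pl}
As a function of the mismatch fraction $\alpha$, the log pseudo-likelihood of \cite{SDB}, relative to its value at $\alpha=0$, is
\[
\mathcal L(\alpha)=\sum_{i=1}^n\log\{1-\alpha+\alpha\Lambda_1(z_i)\}.
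\]
Let $T=\max_{0\le\alpha\le\bar\alpha}\mathcal L(\alpha)$, where $\bar\alpha\in[n^{-1/2},1]$ is arbitrary.

\begin{prop}\label{pr:pl}
Assume (A1)--(A3) and fix $\eta\in(0,1/2)$. Then $\p_0(T>2\log n)\to0$, and the following hold.
\begin{itemize}
\item[\emph{(a)}] If $k\ge n^\eta k_1$, then $\p_k(T\ge n^{\eta/2})\to1$.
\item[\emph{(b)}] If $k\le n^{-\eta}k_1$, then $\p_k$ and $\p_0$ can be coupled so that the difference between the two values of $T$ tends to zero in probability.
\end{itemize}
\end{prop}

Thus $k_1/k_*$ is the price of ignoring the permutation structure. If the mismatched responses were drawn afresh from $f_y$, as the pseudo-likelihood pretends, then no test could improve on $k_1$, by Theorem~\ref{th:lower}(b) with $L=1$.

\section{Tests}\label{sec:tests}
\subsection{All parameters known}
For $\ell\ge2$, give each record an independent uniform color in $\{1,\ldots,\ell\}$, as in color coding \cite{AYZ}. Let
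\[
M_\ell=\max\big\{\log\Lambda_\ell(z_{i_1},\ldots,z_{i_\ell}):\ i_j\text{ has color }j\text{ for all }j\big\}.
\]
By \eqref{eq:chain}, this is a longest path problem in a layered graph. Dynamic programming solves it with $O(n^2)$ density evaluations. Define $t_\ell$ by $P^\ell(\log\Lambda_\ell>t_\ell)=n^{-\ell}/\log n$. The test, which does not use $k$, is
\begin{equation}\label{eq:test}
\text{reject if }\ T>2\log n,\ \text{ or if }\ M_\ell>t_\ell+1\text{ for some }2\le\ell\le L .
\end{equation}

\subsection{Plug-in approach}
If $P$ is unknown, replace it throughout by $N(0,\widehat\Sigma)$, where $\widehat\Sigma=n^{-1}\sum_iz_iz_i^\top$. This amounts to fitting ordinary least squares to the file as it is. Take $\bar\alpha=n^{-1/2}$, and raise the critical value of $T$ to $(d+m)^2\log^5n$.

\begin{prop}\label{pr:plugin}
Assume (A1)--(A3), $d+m=n^{o(1)}$, and that $\rho_1$ is bounded away from one. If $n^\eta k_*\le k\le\sqrt n$, then the plug-in test, with $L$ as in Theorem~\ref{th:gauss}, is consistent.
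\end{prop}

\section{Thresholds in specific models}\label{sec:examples}
\subsection{Gaussian design with a fixed number of responses}
\begin{cor}\label{co:fixed}
If $P$ satisfies (A3) and does not depend on $n$, then both $k_*$ and $k_1$ equal $n^{\min(1-\rho_1,\,1/2)+o(1)}$.
\end{cor}

In model \eqref{eq:model} with standard Gaussian design and errors, $\rho_1$ is the multiple correlation $R$, given by $R^2=\|\beta^*\|_2^2/(\|\beta^*\|_2^2+\sigma_*^2)$. A file therefore hides about $\sqrt n$ mismatches if $R^2\le1/4$, and about $n^{1-R}$ otherwise. For $R^2=0.7$, as in the wage example of \cite{SDB}, the exponent is about $0.16$. The pseudo-likelihood ratio test attains it.

\subsection{Many weak responses}
Put $\tau_0=1/2$ and
\[
\tau_\ell=\bigg(\frac{\sqrt{\ell+1}-\sqrt\ell}{\sqrt{\ell+1/2}-\sqrt{\ell-1/2}}\bigg)^2,\qquad\ell\ge1 .
\]
These numbers increase to one, starting with $\tau_1\approx0.640$, $\tau_2\approx0.795$ and $\tau_3\approx0.856$.

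\begin{cor}\label{co:cascade}
Assume (A3), $\rho_1\to0$ and $\snr/\log n\to\tau\in(0,\infty)$. Then $k_*=n^{\gamma_*(\tau)+o(1)}$ and $k_1=n^{\gamma_1(\tau)+o(1)}$, where
\[
\gamma_*(\tau)=\begin{cases}(1-\tau)/2,&\tau\le1/2,\\
\big(\sqrt\ell-\sqrt{(\ell-1/2)\tau}\,\big)^2,&\tau_{\ell-1}\le\tau\le\tau_\ell,\quad\ell=1,2,\ldots,\\
0,&\tau\ge1,\end{cases}
\]
while $\gamma_1(\tau)=(1-\tau)/2$ for $\tau\le1/2$ and $\gamma_1(\tau)=(1-\sqrt{\tau/2})_+^2$ for $\tau>1/2$. For $\tau_{\ell-1}<\tau<\tau_\ell$, the only chain length that attains the exponent $\gamma_*(\tau)$ is $\ell$.
\end{cor}

The curve $\gamma_1$ is the Ingster--Donoho--Jin boundary. The true boundary leaves it at $\tau_1$ and then has infinitely many further corners. For $\tau_1<\tau<2$, the pseudo-likelihood needs polynomially more mismatches than the optimal test. No bounded chain length is enough: for $\tau_L<\tau<1$, Theorem~\ref{th:lower}(b) gives a polynomial range of $k$ in which shuffling is detectable, but $k$ mismatches arranged in separate chains of length at most $L$ are not. All these corners lie well below $\tau=2$, where almost exact recovery of a uniform permutation becomes possible \cite{DCK}.

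\subsection{One response with heavy-tailed errors}
Chains also matter in the scalar model once the errors produce outliers of their own.

\begin{theorem}\label{th:t}
Consider \eqref{eq:model} under (A1) and (A2), with known parameters, $\x\sim N(0,I_d)$, $\|\beta^*\|_2=1$, Student $t_\nu$ errors and $\sigma_*=n^{-\kappa}$, for fixed $\nu,\kappa>0$.
\begin{itemize}
\item[\emph{(a)}] Let $\kappa<1/(\nu+1)$. If $k/\sqrt{n\sigma_*^\nu}\to0$, then $\TV(\p_k,\p_0)\to0$. If $k/\sqrt{n\sigma_*^\nu}\to\infty$, a consistent test exists.
\item[\emph{(b)}] Let $\kappa>1/(\nu+1)$. A test computable by linear assignment is consistent for every $2\le k\le n$.
\item[\emph{(c)}] If $k$ randomly chosen responses are instead drawn afresh from $f_y$, then for every $\kappa$ the distance to $\p_0$ tends to zero when $k/\sqrt{n\sigma_*^\nu}\to0$.
\end{itemize}
\end{theorem}

At $\kappa=1/(\nu+1)$ the threshold jumps from $n^{1/(2\nu+2)}$ to $2$. For $1/(\nu+1)<\kappa<1/\nu$, a correctly linked file has on the order of $n^{1-\kappa\nu}$ residuals as large as that of a typical mismatch. A single swap is nevertheless detected, because outliers do not fit one another's predictors around a cycle.

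\section{Conclusion}
In Gaussian regression, the detectability of partial shuffling is decided by its most informative chain. The pseudo-likelihood uses chains of length one. This gives the best exponent in every fixed Gaussian model, but it can lose a power of $n$ when the signal-to-noise ratio is of order $\log n$, and the mixture model can lose as much under heavy-tailed errors. Our results are asymptotic, and we have not studied the tests numerically. We leave open the factors $n^{o(1)}$ in Theorem~\ref{th:gauss}, unknown parameters when $d$ grows like a power of $n$, and a general converse to Theorem~\ref{th:lower}.

\appendix
\section{Proof of Theorem \ref{th:lower}}
Throughout the appendix, $u=\log n$, and $c,C$ are positive constants that may change from line to line. ``With high probability'' means with probability tending to one.

A \emph{pattern} $H$ is a finite directed graph whose components are directed paths, possibly single vertices, and directed cycles of length at least two. Adjacency and distance ignore directions. With $r(\x,y)=f(y|\x)/f_y(y)$, put
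\[
\Lambda_H=\prod_{a\to b}r(\x_b,y_a)\Big/\prod_{a\in H}r(\x_a,y_a),
\]
and let $Q_H$ have density $\Lambda_H$ with respect to $P^{H}$. Under $Q_H$, the pairs $(\x_b,y_a)$ with $a\to b$ have law $P$, the remaining predictors and responses have their marginal laws, and all of these are independent. A path with $\ell$ vertices gives $\Lambda_\ell$. If $E_a$ denotes integration of $z_a$ against $P$, then
\begin{equation}\label{eq:marg}
E_a\Lambda_H=\Lambda_{H-a}.
\end{equation}
For a vertex set $I$, write $E_I=\prod_{a\in I}E_a$ and $\nabla_I=\prod_{a\in I}(1-E_a)$.

\begin{lemma}\label{le:holder}
Assume \eqref{eq:J}. Let $t=\min\{1,(q-1)/4\}$, $p_0=1+t$ and $\theta=1-1/p_0$. If $I$ is a set of $j$ vertices that meets $e$ edges of $H$, then
\[
\big(\E_{Q_H}[(\Lambda_H/\Lambda_{H-I})^{t}]\big)^{1/p_0}\le n^{\theta(1-\delta)\max(e,j)}.
\]
In particular, $k_\ell\ge n^{\theta\delta\ell}$ for all $\ell$.
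\end{lemma}
\begin{proof}
The ratio is a product of $e$ edge factors $r$ and $j$ vertex factors $1/r$. The arguments of the edge factors are independent with law $P$. Split $I$ into three sets of pairwise non-adjacent vertices. Within each set the records are independent with law $Q_1$. H\"older's inequality for these four groups bounds the expectation by
\[
(\E_P[r^{4t}])^{e/4}(\E_{Q_1}[r^{-4t}])^{j/4}\le\exp\{t\max(e,j)J_{1+4t}\},
\]
and $J_{1+4t}\le J_q$. For the last claim, let $I=H$ be a path.
\end{proof}

\begin{lemma}\label{le:U}
Take $j$ independent samples of size $N$ from $P$, indexed by $a\in I$. For a function $g\ge0$ of $(z_a)_{a\in I}$, let $Ug$ be its average over the $N^j$ choices of one record from each sample. Then, for $1\le p\le2$,
\[
\E|U\nabla_Ig|\le(1+2^j)N^{-j(1-1/p)}\|g\|_p .
\]
\end{lemma}
\begin{proof}
Assume $0<\|g\|_p<\infty$. Let $\lambda=N^{j/p}\|g\|_p$, $g_1=g\mathbf 1\{g\le\lambda\}$ and $g_2=g-g_1$. The $N^j$ terms of $U\nabla_Ig_1$ are orthogonal, and $\nabla_I$ is an orthogonal projection. Hence $\E|U\nabla_Ig_1|\le N^{-j/2}(\lambda^{2-p}\|g\|_p^p)^{1/2}$. Also $\E|U\nabla_Ig_2|\le2^j\|g_2\|_1\le2^j\lambda^{1-p}\|g\|_p^p$. Now insert $\lambda$.
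\end{proof}

We may assume $k\le\sqrt n$ and that $n$ is large, since otherwise the bounds exceed one for a suitable constant. Let $\p_H$ be the law of a file in which records with law $Q_H$ occupy uniformly random positions and the others are independent with law $P$.

\medskip\noindent\emph{Removing one vertex.} Fix an integer $L$, a pattern $H$ with at most $k$ vertices, and $v\in H$. Let $\mathcal B$ be the set of vertices at distance less than $L$ from $v$, so that $|\mathcal B|<2L$. Let $O=H-\mathcal B$ and $N=\lfloor(n-k)/(2L)\rfloor$.

To generate $\p_H$, first choose uniformly at random the positions of $O$ and, for each $b\in\mathcal B$, a pool of $N$ further positions, all disjoint. Then place each $b$ uniformly in its pool. Leaving out $v$ generates $\p_{H-v}$. Revealing the positions of $O$ and the pools can only increase the total variation distance. Given them, the two densities with respect to $P^n$ are $U\Lambda_H$ and $UE_v\Lambda_H$, where $U$ averages over the pools and keeps $z_O$ fixed. Thus, with the expectation under $P^n$,
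\[
2\,\TV(\p_H,\p_{H-v})\le\E|U(1-E_v)\Lambda_H| .
\]

The Hoeffding decomposition \cite{Hoe} reads $1-E_v=\sum_{A:\,v\in A\subset\mathcal B}\nabla_AE_{\mathcal B\setminus A}$. Grouping the sets $A$ by the connected component of $v$ in $A$ gives
\[
1-E_v=\sum_I\nabla_IE_{\partial I}.
\]
Here $I$ runs over the connected subsets of $\mathcal B$ that contain $v$, and $\partial I$ is the set of vertices of $\mathcal B\setminus I$ adjacent to $I$. The number of terms is bounded in terms of $L$.

Fix $I$ with $|I|=j$. Put $H'=H-\partial I$ and $g=\Lambda_{H'}/\Lambda_{H'-I}$. By \eqref{eq:marg}, $E_{\partial I}\Lambda_H=g\,\Lambda_{H'-I}$. The function $g$ depends only on $z_I$ and $z_O$, while $\Lambda_{H'-I}$ does not depend on $z_I$. Therefore
\[
U\nabla_IE_{\partial I}\Lambda_H=(U\nabla_Ig)\,(U\Lambda_{H'-I}).
\]
Given $z_O$, the two factors involve different pools and are independent. The second is nonnegative, with conditional mean $\Lambda_O$. Apply Lemma~\ref{le:U} given $z_O$, and then Jensen's inequality under $Q_O$. For every $p\in[1,2]$ this yields
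\begin{equation}\label{eq:term}
\E|U\nabla_IE_{\partial I}\Lambda_H|\le C_Ln^{-j(1-1/p)}\Big(\E_{Q_O}\!\int g^p\,dP^I\Big)^{1/p}
=C_Ln^{-j(1-1/p)}\big(\E_{Q_{H'}}[g^{p-1}]\big)^{1/p}.
\end{equation}
There are three cases.
\begin{itemize}
\item[(i)] $I$ induces a path that is not adjacent to $O$. Then $g=\Lambda_j$, and optimizing over $p$ bounds \eqref{eq:term} by $C_L/k_j$.
\item[(ii)] $I$ is adjacent to $O$. Then $j\ge L$, and $I$ meets at most $j+1$ edges. With $p=p_0$, Lemma~\ref{le:holder} bounds \eqref{eq:term} by $C_Ln^{-\theta(\delta L-1)}$.
\item[(iii)] $I$ is an entire cycle of $H$. Then $I$ meets $j$ edges, and Lemma~\ref{le:holder} gives the bound $C_Ln^{-\theta\delta}$.
\end{itemize}

\noindent\emph{Summing over the vertices.} In part (b), only case (i) occurs, with $j\le L$. Removing the $k$ vertices one at a time proves the claim.

For part (a), take $L\ge(1+1/\theta)/\delta$, so that (ii) contributes at most $C/n$ per vertex. Given the cycle type of $\pi^*$, the data have law $\p_H$, where $H$ is the corresponding union of cycles. As the vertices are removed, case (iii) occurs at most once for each cycle of length less than $2L$. A uniform permutation of $k\ge2$ points has no fixed point with probability at least $1/3$, and on average it has at most $\ell$ points in cycles of length at most $\ell$. So under (A1),
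\begin{equation}\label{eq:short}
\E[\text{number of moved indices in cycles of length at most }\ell]\le3\ell .
\end{equation}
By convexity, $\TV(\p_k,\p_0)\le C(k/\min_{j<2L}k_j+k/n+n^{-\theta\delta})$. Since $k/n\le n^{-1/2}$, this proves (a).\qed

\section{Proof of Proposition \ref{pr:formula} and two Gaussian lemmas}
After separate invertible linear maps of $\x$ and $y$, the law $P$ is a product of bivariate laws $x\sim N(0,1)$, $y|x\sim N(\sqrt{s_j}\,x,1)$, and of unpaired coordinates that do not affect $\Lambda_\ell$. As $\psi_\ell$ is additive, consider one factor and drop the index $j$.

Under $P$, $\log\Lambda_1=\frac12\log(1-\rho^2)+\frac\rho2(Z_1^2-Z_2^2)$ with independent standard normal $Z_1,Z_2$. This gives \eqref{eq:psi1}. If $p\rho\ge1$, Jensen's inequality gives $\psi_\ell(p)\ge\psi_1(p)=\infty$. Now let $1\le p<1/\rho$, so that $(p^2-1)s<1$. Integrate out the responses, using
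\begin{align*}
\int f(y|x')^pf(y|x)^{1-p}\,dy&=\exp\{p(p-1)s(x-x')^2/2\},\\
\int f_y(y)^pf(y|x)^{1-p}\,dy&=\text{const}\cdot\exp\Big\{\frac{p(p-1)s\,x^2}{2(1-(p-1)s)}\Big\}.
\end{align*}
The second expression has mean $e^{\psi_1(p)}$ under $x\sim N(0,1)$. Evaluated at $x_\ell$, it tilts the law of $(x_1,\ldots,x_\ell)$ to $N(0,A)$. What remains is the mean of $\exp\{p(p-1)s\,x^\top\Delta_\ell x/2\}$ under $N(0,A)$, which gives \eqref{eq:psil}.

For one factor,
\begin{equation}\label{eq:a}
a_\ell(p)=\sum_{i\ge1}\frac{\rho^{2i}}{2i}(1+p+\cdots+p^{2i-2})+\sum_{i=1}^\ell\frac{-\log\{1-p(p-1)s\lambda_i\}}{2p(p-1)},
\end{equation}
where $\lambda_i$ are the eigenvalues of $\Delta_\ell^{1/2}A\Delta_\ell^{1/2}$. They are nondecreasing in $p$, because $A$ is. Since $-\log(1-b\lambda)/b$ is nondecreasing in both $b$ and $\lambda$, so is $a_\ell$ in $p$. Finally, $\sum_i\lambda_i\ge\mathrm{tr}\,\Delta_\ell=2(\ell-1)$, so the second sum is at least $(\ell-1)s$.\qed

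\begin{lemma}\label{le:cond}
Assume (A3), and let $\eta\in(0,1/2)$ and $\ell_0=\lceil1/\eta\rceil$. If $\min(k_1,k_{\ell_0})\ge n^\eta$, then \eqref{eq:J} holds with $q$ and $\delta$ depending only on $\eta$.
\end{lemma}
\begin{proof}
Since $\|\Lambda_1\|_p=\infty$ for $p\ge1/\rho_1$, we have $k_1\le n^{1-\rho_1}$. Hence $\rho_1\le1-\eta$ and $s_1\le1/\eta$. By Proposition~\ref{pr:formula},
\[
\eta u\le\log k_{\ell_0}\le\sup_{p\ge1}\{(1-1/p)\ell_0u-(p-1)(\ell_0-1)\snr\}=\big(\sqrt{\ell_0u}-\sqrt{(\ell_0-1)\snr}\big)_+^2 .
\]
As $\ell_0\eta\ge1$, it follows that
\[
\frac{\snr}{u}\le\frac{(\sqrt{\ell_0}-\sqrt\eta)^2}{\ell_0-1}\le1-\frac{1-\eta}{\ell_0-1}.
\]
By \eqref{eq:psi1}, if $(q^2-1)s_1<1$,
\[
(q-1)J_q=\psi_1(q)+\psi_1(1-q)=-\frac12\sum_j\big[\log\{1-(q^2-1)s_j\}+\log\{1-(q-1)^2\rho_j^2\}\big].
\]
Using $-\log(1-x)\le x/(1-x)$ and $\rho_j^2\le s_j$, we get $J_q\le q\,\snr/\{1-(q^2-1)s_1\}$. Now take $q$ close to one.
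\end{proof}

For the upper bounds, fix $\ell$ and write $W=\log\Lambda_\ell$ and $\psi=\psi_\ell$. On $[1,\infty)$, $\psi$ is finite on a bounded interval $[1,\bar p)$ and tends to infinity at $\bar p$. On this interval let $dR_p=e^{pW-\psi(p)}dP^\ell$, and put
\[
K(p)=p\psi'(p)-\psi(p),\qquad G(p)=(1-1/p)\ell u-\psi(p)/p .
\]
Thus $K(p)$ is the Kullback--Leibler divergence of $R_p$ from $P^\ell$, and $\log k_\ell=\max_{1\le p\le2}G(p)$. Differentiation and the monotonicity of $a_\ell$ give
\begin{equation}\label{eq:KG}
G'(p)=\frac{\ell u-K(p)}{p^2},\qquad K(p)=p^2a_\ell(p)+p^2(p-1)a_\ell'(p)\ge p^2a_\ell(p).
\end{equation}
The function $K$ is continuous and increasing, and it tends to infinity at $\bar p$.

\begin{lemma}\label{le:tilt}
\emph{(a)} $Q_\ell(W\ge K(1))\ge1/60$.

\noindent\emph{(b)} Let $1\le p<\bar p$, $K(p)\le C_0u$ and $\mathcal A_p=\{|W-\psi'(p)|\le u^{4/5}\}$. Then $R_p(\mathcal A_p)\ge\exp(-u^{4/5})$ once $u$ exceeds a constant depending only on $C_0$.
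\end{lemma}
\begin{proof}
Diagonalize the Gaussian laws $R_p$ and $P^\ell$ simultaneously, and let $1+\xi_i$ be the variance ratios. Under $R_p$, with independent standard normal $Z_i$,
\[
X:=p\{W-\psi'(p)\}=\tfrac12\sum_i\xi_i(Z_i^2-1),\qquad 2K(p)=\sum_i\{\xi_i-\log(1+\xi_i)\}\ge\sum_i\frac{\xi_i^2}{2(1+(\xi_i)_+)} .
\]
(a) Take $p=1$, so that $R_1=Q_\ell$ and $\psi'(1)=K(1)$. We have $\E X^4\le15(\E X^2)^2$, so H\"older's inequality gives $\E X_+=\E|X|/2\ge(\E X^2/60)^{1/2}$. The Cauchy--Schwarz inequality then shows that $X>0$ with probability at least $1/60$.

(b) The terms with $\xi_i\le\sqrt u$ have $\sum\xi_i^2=O(u^{3/2})$. By Chebyshev's inequality, they contribute at most $u^{4/5}/2$ to $|X|$ with probability at least $1/2$. The other terms have $\sum\xi_i=O(u)$, and there are $O(\sqrt u)$ of them. With probability at least $(c/u)^{O(\sqrt u)}$ they all satisfy $|Z_i^2-1|\le1/u$, and then they contribute $O(1)$. The two events are independent.
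\end{proof}

\section{Proof of Proposition \ref{pr:pl}}
\emph{Level.} We use an inequality from universal portfolio theory \cite{CO}. The function $e^{\mathcal L(\alpha)}$ is a nonnegative combination of the polynomials $\alpha^j(1-\alpha)^{n-j}$. On $[0,1]$, each of them is at most $\binom nj^{-1}$, which is $n+1$ times its integral. Hence $e^T\le(n+1)\int_0^1e^{\mathcal L(\alpha)}d\alpha$. The integral has mean one under $\p_0$, so $\p_0(T>2u)\le(n+1)/n^2$.

\medskip\noindent\emph{A moment bound.} Take $\ell=1$ and write $\Lambda=\Lambda_1$. Let $p$ maximize $G$ on $[1,2]$, and let $\alpha_1=k_1/n\le n^{-1/2}$. Then
\begin{equation}\label{eq:norm}
n\alpha_1^pe^{\psi(p)}=1 .
\end{equation}
Put $\varphi(v)=\min(|v|,v^2)$ and $V=\alpha_1(\Lambda-1)$. We claim that
\begin{equation}\label{eq:h}
h:=n\E_P[\varphi(V)]\ge n^{-o(1)} .
\end{equation}
If $K(1)\ge u$, then $p=1$ and $\alpha_1=1/n$. Lemma~\ref{le:tilt}(a) gives $n\E_P[\varphi(\alpha_1\Lambda)]\ge Q_1(\Lambda\ge n)\ge1/60$. Otherwise, by \eqref{eq:KG}, either $K(p)=u$, or $p=2$ and $K(2)\le u$. On $\mathcal A_p$, \eqref{eq:norm} shows that $\log(\alpha_1\Lambda)$ is within $u^{4/5}$ of $(K(p)-u)/p$. In both cases, $\varphi(\alpha_1\Lambda)\ge e^{-u^{4/5}}(\alpha_1\Lambda)^p$ on $\mathcal A_p$. By \eqref{eq:norm} and Lemma~\ref{le:tilt}(b), $n\E_P[\varphi(\alpha_1\Lambda)]\ge e^{-2u^{4/5}}$.

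To pass from $\alpha_1\Lambda$ to $V$, distinguish $\Lambda\ge2$ from $\Lambda<2$ to get $\varphi(\alpha_1\Lambda)\le4\varphi(V)+4\alpha_1^2$. Moreover,
\[
\alpha_1^{-2}\E_P[\varphi(V)]\ge\E_P[\varphi(\Lambda-1)]\ge\E_P[(\sqrt\Lambda-1)^2]=2-2e^{\psi(1/2)}\ge2-2(1+\snr)^{-1/8}\ge c,
\]
where we used \eqref{eq:psi1} and $1-\rho^2/4\ge(1-\rho^2)^{1/4}$. This proves \eqref{eq:h}.

\medskip\noindent\emph{Part (a).} Let $g(v)=\log\{1+\min(v,1)\}$. For $v\ge-1/2$ we have $vg(v)\ge c\varphi(v)$, while $|g(v)-v|$, $g(v)^2$ and $|v|g(v)^2$ are at most $C\varphi(v)$. Since $\E_P[V]=0$ and $\Lambda=1+V/\alpha_1$,
\[
|\E_P\,g(V)|+\E_P[g(V)^2]\le\frac{Ch}n,\qquad \E_{Q_1}g(V)\ge\frac{ch}{k_1}-\frac{Ch}n,\qquad\E_{Q_1}[g(V)^2]\le\frac{Ch}{k_1}.
\]
Given $\pi^*$, each record is independent of all but at most two others. So $\sum_ig(V(z_i))$ has mean at least $(ck/k_1-C)h$ and variance at most $C(1+k/k_1)h$. This sum is at most $\mathcal L(\alpha_1)\le T$, and $kh/k_1\ge n^{\eta-o(1)}$. Chebyshev's inequality completes the proof.

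\medskip\noindent\emph{Part (b).} Replace the $k$ mismatched records by fresh draws from $P$. The new file has law $\p_0$; call its log pseudo-likelihood ratio $\mathcal L_0$. Let $\alpha_0=n^{\eta/2}\alpha_1$. Then $k\alpha_0\le n^{-\eta/2}$ and, by \eqref{eq:norm},
\[
k\,\E_{Q_1}[\min(1,\alpha_0\Lambda)]\le kn^{\eta/2}\alpha_1^{p-1}e^{\psi(p)}=n^{\eta/2}k/k_1\to0 .
\]
So the sum of $\alpha_0\Lambda$ over the mismatched records tends to zero in probability. The same holds for their replacements, since that sum has mean $k\alpha_0$. For $\alpha\le\alpha_0$ we have $|\log(1-\alpha+\alpha\Lambda)|\le2\alpha_0+\alpha_0\Lambda$. Hence $\sup_{\alpha\le\alpha_0}|\mathcal L(\alpha)-\mathcal L_0(\alpha)|\to0$ in probability.

Next, $\sqrt{1+v}\le1+v/2-c\varphi(v)$ for $v\ge-1$, and $\varphi(n^{\eta/2}V)\ge n^{\eta/2}\varphi(V)$. Thus $\E[e^{\mathcal L_0(\alpha_0)/2}]\le\exp(-cn^{\eta/2}h)\to0$. With high probability, both $\mathcal L_0$ and $\mathcal L$ are therefore negative at $\alpha_0$. Both are concave and vanish at zero, so both maxima are attained in $[0,\min(\alpha_0,\bar\alpha)]$.\qed

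\section{Proof of Theorem \ref{th:gauss}}\label{app:main}
\emph{Part (a).} Since $k\ge2$, we have $k_*\ge n^\eta$. Lemma~\ref{le:cond} gives \eqref{eq:J}, and Theorem~\ref{th:lower}(a) applies.

\medskip\noindent\emph{Part (b).} By Proposition~\ref{pr:pl} and a union bound over tuples, the level is at most $L/u+o(1)$.

There is an $L$, depending only on $\eta$, with $\min_{\ell\le L}k_\ell\le n^{\eta/2}k_*$. This is clear if $k_1$ or $k_{\lceil2/\eta\rceil}$ is less than $n^{\eta/2}$. Otherwise, Lemmas~\ref{le:cond} and~\ref{le:holder} give $k_\ell\ge n^{\theta\delta\ell}>k_1$ for all $\ell>1/(2\theta\delta)$.

Let $\ell$ be the smallest minimizer of $k_\ell$ over $\ell\le L$, so that $k\ge n^{\eta/2}k_\ell$. Passing to subsequences, we may take $\ell$ to be constant. If $\ell=1$, Proposition~\ref{pr:pl}(a) gives $T\ge n^{\eta/4}$ with high probability.

Suppose $\ell\ge2$. Then $k_\ell<k_1\le\sqrt n$. Since $\log k_\ell\ge\ell u/2-a_\ell(2)$, we get $a_\ell(2)>\ell u/4$. By \eqref{eq:KG},
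\begin{equation}\label{eq:beyond}
K(p)>p^2\ell u/4\quad\text{for }2\le p<\bar p .
\end{equation}
So $G$ decreases beyond $2$, and $G(p)\le\log k_\ell$ for all $p\in[1,\bar p)$. We now find a number $w$ such that
\begin{equation}\label{eq:w}
P^\ell(W\ge w-3)=o(n^{-\ell}/u),\qquad Q_\ell(W\ge w)\ge e^{-7u^{4/5}}/k_\ell .
\end{equation}
Put $K_0=\ell u+4u^{4/5}$. If $K(1)\ge K_0$, take $w=K(1)$ and use Markov's inequality for $e^W$ together with Lemma~\ref{le:tilt}(a). Otherwise choose $p>1$ with $K(p)=K_0$. By \eqref{eq:beyond}, $p\le3$ for large $n$. Take $w=\psi'(p)-u^{4/5}$. Markov's inequality for $e^{pW}$ gives $P^\ell(W\ge w-3)\le\exp(-K_0+3u^{4/5}+9)$. By Lemma~\ref{le:tilt}(b),
\begin{align*}
Q_\ell(W\ge w)\ge\E_{R_p}[e^{(1-p)W+\psi(p)}\mathbf 1_{\mathcal A_p}]
&\ge\exp\{-(1-1/p)K_0+\psi(p)/p-3u^{4/5}\}\\
&\ge\exp\{-G(p)-7u^{4/5}\}.
\end{align*}
This proves \eqref{eq:w}. In particular, $t_\ell\le w-3$ for large $n$.

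By \eqref{eq:short}, with high probability at least $k/2$ indices lie on cycles longer than $\ell$. Cut each such cycle into as many blocks of $\ell+1$ consecutive records as fit, and discard the last record of each block. This gives at least $k/(4\ell+4)$ pairwise non-adjacent chains, which are independent with law $Q_\ell$ given $\pi^*$. Each of them is correctly colored and has $W\ge w$ with probability at least $\ell^{-\ell}e^{-7u^{4/5}}/k_\ell$. Since $k/k_\ell\ge n^{\eta/2}$, we have $M_\ell\ge w>t_\ell+1$ with high probability.\qed

\section{Proof of Proposition \ref{pr:plugin}}
The test is invariant under separate invertible linear maps of $\x$ and $y$, so assume that both have identity covariance. The covariance $\Sigma$ of $P$ then has eigenvalues in $[1-\rho_1,2]$. Let $\bar d=d+m$ and $\mathcal Z=\{z:\|z\|_2^2\le\bar du^2\}$. Under $P$, under $Q_1$, and under any centered Gaussian law with covariance at most $3I$, the complement of $\mathcal Z$ has probability smaller than any power of $1/n$.

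The following holds with high probability under both $\p_0$ and $\p_k$. All records lie in $\mathcal Z$. The correctly matched records contribute $O_{\p}(\bar d/\sqrt n)$ to the operator norm of $\widehat\Sigma-\Sigma$, and the others contribute at most $k(\bar du^2+2)/n$. Hence this norm is at most $3\bar du^2/\sqrt n$. Denote estimated quantities by hats. On $\mathcal Z^\ell$, for $\ell\le L$,
\[
|\widehat W-W|+|\log(d\widehat P^\ell/dP^\ell)|\le\omega:=C\bar d^{\,2}u^4/\sqrt n\to0 .
\]

\emph{The statistic $T$.} For $\alpha\le n^{-1/2}$, the $i$th term of $\mathcal L(\alpha)$ changes by at most $C\omega\min\{1,n^{-1/2}\Lambda_1(z_i)\}$. These minima have a sum with mean at most $k+\sqrt n\le2\sqrt n$. So $\widehat T-T=O_{\p}(\bar d^{\,2}u^4)$. The critical value $\bar d^{\,2}u^5=n^{o(1)}$ is therefore exceeded with vanishing probability under $\p_0$. It is exceeded with high probability in the case $\ell=1$ of Appendix~\ref{app:main}.

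\emph{The statistics $M_\ell$.} Treating $\widehat P$ and $\widehat t_\ell$ as fixed,
\[
P^\ell(W>\widehat t_\ell+\tfrac12)\le2\widehat P^\ell(\widehat W>\widehat t_\ell)+o(n^{-\ell}/u)\le3n^{-\ell}/u .
\]
So $\widehat t_\ell+\frac12$ is at least the nonrandom upper $3n^{-\ell}/u$ quantile of $W$. If $\widehat M_\ell>\widehat t_\ell+1$, then $M_\ell$ exceeds this quantile, which has $\p_0$-probability at most $3/u$. In the case $\ell\ge2$ of Appendix~\ref{app:main}, \eqref{eq:w} gives
\[
\widehat P^\ell(\widehat W\ge w-2)\le2P^\ell(W\ge w-3)+o(n^{-\ell}/u)<n^{-\ell}/u .
\]
Thus $\widehat t_\ell\le w-2$, and $M_\ell\ge w$ implies $\widehat M_\ell>\widehat t_\ell+1$.\qed

\section{Proofs of Corollaries \ref{co:fixed} and \ref{co:cascade}}
\emph{Corollary \ref{co:fixed}.} The norm $\|\Lambda_1\|_p$ does not depend on $n$ and is finite exactly when $p<1/\rho_1$. This gives the value of $k_1$.

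Transform each record so that $P$ becomes standard normal, and let $\Gamma$ be the covariance of $Q_\ell$. Its diagonal blocks have norm $1/(1-\rho_1)$. The odd records of a chain are independent, and so are the even ones. Hence $\Gamma$ is at most twice its block diagonal part, and its eigenvalues $\lambda_i$ are at most $2/(1-\rho_1)$. They are at least $(1-\rho_1)/2$: when $\x$ and $y$ are standardized separately, $Q_\ell$ has covariance at least $(1-\rho_1)I$ and $P^\ell$ has covariance at most $2I$. For fixed $p>1$ with $1-1/p<(1-\rho_1)/2$, it follows that
\[
\psi_\ell(p)=-\frac12\sum_i\big[(p-1)\log\lambda_i+\log\{p-(p-1)\lambda_i\}\big]\le C\ell .
\]
Thus $\log k_\ell\ge\ell\{(1-1/p)u-C\}$ for all $\ell$. Letting $1-1/p$ approach $(1-\rho_1)/2$ gives $\inf_{\ell\ge2}k_\ell\ge n^{1-\rho_1-o(1)}$.\qed

\medskip\noindent\emph{Corollary \ref{co:cascade}.} Since $\Delta_\ell$ has norm at most $4$, \eqref{eq:a} gives $a_\ell(p)=\{1+O(\rho_1^2)\}(\ell-\frac12)\snr$, uniformly in $\ell$ and $p\in(1,2]$. Define
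\[
\gamma_\ell(\tau)=\max_{1\le p\le2}\{\ell(1-1/p)-(p-1)(\ell-\tfrac12)\tau\}.
\]
For any $\tau'<\tau<\tau''$ and large $n$, we have $\gamma_\ell(\tau'')\le(\log k_\ell)/u\le\gamma_\ell(\tau')$ for all $\ell$. It remains to show that $\inf_\ell\gamma_\ell$ is the stated function $\gamma_*$ and that it is continuous.

The unconstrained maximizer satisfies $p^2=\ell/\{(\ell-\frac12)\tau\}$, which gives the formula for $\gamma_1$. For $\tau\le1/2$, taking $p=2$ shows that $\gamma_\ell(\tau)\ge(1-\tau)/2+(\ell-1)(\frac12-\tau)\ge\gamma_1(\tau)$. For $1/2\le\tau\le1$, the maximizer lies in $[1,2]$, so
\[
\sqrt{\gamma_\ell(\tau)}=\sqrt\ell-\sqrt{(\ell-\tfrac12)\tau}.
\]
In this range, $\gamma_{\ell+1}(\tau)<\gamma_\ell(\tau)$ exactly when $\tau>\tau_\ell$, with equality at $\tau_\ell$. By Cauchy's mean value theorem, $\tau_\ell=1-1/(2\xi)$ for some $\xi\in(\ell,\ell+1)$. So $\tau_\ell$ increases strictly to one, which identifies the minimizing $\ell$. Finally, each $\gamma_\ell$ is continuous, nonnegative and nonincreasing, and $\gamma_\ell(1)\to0$. Hence the infimum vanishes for $\tau\ge1$ and is continuous at one.\qed

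\section{Proof of Theorem \ref{th:t}}
Write $\sigma=\sigma_*$ and $\mu=\x^\top\beta^*$, which has the standard normal density $\phi$. Up to constant factors, the density of $\sigma\epsilon$ is $f_\sigma(e)\asymp\sigma^\nu(\sigma+|e|)^{-\nu-1}$. Restricting the convolution $f_y=\phi*f_\sigma$ to $|\mu|\le1$ gives the first bound below. Splitting it at $|\mu|=|y|/2$ and using $f_y\le\phi(0)$ gives the second:
\[
c\sigma^\nu(1+|y|)^{-\nu-1}\le f_y(y)\le C(1+|y|)^{-\nu-1}.
\]
Also $f_\sigma(y-\mu')/f_\sigma(y-\mu)\le C(1+|\mu-\mu'|/\sigma)^{\nu+1}$. Consequently,
\[
\int\frac{f_\sigma(y-\mu')^2}{f_\sigma(y-\mu)}\,dy\le\frac{C(1+|\mu-\mu'|)^{\nu+1}}{\sigma^{\nu+1}},\qquad
\int\frac{f_y(y)^2}{f_\sigma(y-\mu)}\,dy\le\frac{C(1+|\mu|)^{\nu+1}}{\sigma^\nu}.
\]
Integrating over the predictors gives $\|\Lambda_\ell\|_2^2\le C_\ell\,\sigma^{-\nu-(\ell-1)(\nu+1)}$, and hence
\begin{equation}\label{eq:kt}
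k_\ell^2\ge c_\ell\,n\sigma^\nu(n\sigma^{\nu+1})^{\ell-1}.
\end{equation}
Part (c) now follows from Theorem~\ref{th:lower}(b) with $L=1$.

\medskip\noindent\emph{Part (a).} We have just seen that $e^{D_2(Q_1\|P)}\le C\sigma^{-\nu}$. Next,
\[
e^{D_2(P\|Q_1)}=\int\frac1{f_y(y)}\int\phi(\mu)f_\sigma(y-\mu)^2\,d\mu\,dy .
\]
The inner integral is at most $Cf_y(y)/\sigma$, so the range $|y|\le u$ contributes at most $Cu/\sigma$. It is also at most $C\phi(y/2)/\sigma+f_\sigma(y/2)^2$, so by the lower bound on $f_y$ the range $|y|>u$ contributes $o(1)$. Thus $J_2\le\{(\nu+1)\kappa+o(1)\}u$, and \eqref{eq:J} holds. Since $n\sigma^{\nu+1}\ge1$, Theorem~\ref{th:lower}(a) and \eqref{eq:kt} give the first claim.

For the second claim, count the residuals with $|y_i-\x_i^\top\beta^*|>1$. A correctly matched record is counted with probability $O(\sigma^\nu)$, and a mismatched one with probability at least $c$. So the means of the count under the two hypotheses differ by at least $ck/2$ for large $n$. Both variances are $O(n\sigma^\nu+k)=o(k^2)$, and Chebyshev's inequality applies.

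\medskip\noindent\emph{Part (b).} Fix $\lambda$ with $1<\lambda<(\nu+1)\kappa$. Reject if
\[
\max_\pi\sum_{i:\,\pi(i)\ne i}\Big\{\log\frac{f(y_i|\x_{\pi(i)})}{f(y_i|\x_i)}-\lambda u\Big\}>0 .
\]
This is a linear assignment problem with a Hamming penalty, of the kind used for estimation in \cite{WBS,OI}. Under $\p_0$, the likelihood ratio of each permutation has mean one, and at most $n^j$ permutations move exactly $j$ indices. So the level is at most $\sum_{j\ge2}n^{j(1-\lambda)}\to0$.

Under $\p_k$, take $\pi=\pi^*$. For a moved index $i$, the residual $e_i=y_i-\x_i^\top\beta^*$ is the sum of $\sigma\epsilon_i$ and an independent $N(0,2)$ variable, so it has a bounded density. The logarithm in the $i$th term is at least $(\nu+1)\kappa u-\zeta_i$, where
\[
\zeta_i=C+(\nu+1)\{\log(1+|\epsilon_i|)+(-\log|e_i|)_+\}
\]
is nonnegative with bounded mean. By Markov's inequality, $\sum_i\zeta_i\le k\sqrt u$ with high probability, uniformly in $k$. On this event the sum is positive for large $n$.\qed

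\end{document}
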